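# MINRES: Monotonicity in Spectral Bands and a Classification of Monotone Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal residual method (MINRES) minimizes one norm of the residual, yet a few other norms are known to decrease with it, either for positive definite matrices or until nonpositive curvature is detected. We ask for the complete list among spectrally weighted norms. For every symmetric matrix, and until such a detection, we show that the norm of the residual in each spectral band $(0,t]$ is nonincreasing. Its squared norm in a band $(t,\infty)$ grows by at most the decrease of the squared residual norm, and in any positive interval by at most twice that decrease. Both constants are sharp. These inequalities yield an exact classification. Give weights $w_1,\dots,w_n$ to the positive eigenvalues, taken in increasing order. The weighted squared residual is monotone for all right-hand sides and all locations of the eigenvalues if and only if $\sum_i|w_{i+1}-w_i|\le w_1$ and no negative eigenvalue has a larger weight than a positive one. We also obtain a one-step contraction in all weaker norms, valid for conjugate gradients as well, and a sharp bound on the growth of a band after negative curvature has appeared.

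## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric, possibly indefinite or singular, and let $0\neq b\in\mathbb R^d$. The MINRES method of Paige and Saunders [12] approaches the problem

$$\min_{x\in\mathbb R^d}\|Ax-b\|^2 \tag{1}$$

by minimizing over nested Krylov subspaces. Its residual norm therefore decreases by construction.

Krylov methods also decrease quantities that they do not minimize. For $A\succ0$, Hestenes and Stiefel [6] proved this for the Euclidean error of the conjugate gradient method (CG). Fong and Saunders [3] proved it for the Euclidean and energy errors of MINRES. Montoison, Orban and Saunders [9] proved it for these two errors and the residual of MinAres. Liu and Roosta [8] removed the assumption of definiteness from several such statements. They showed that the MINRES residuals detect nonpositive curvature (NPC), and that $\langle x,Ax\rangle/2-\langle b,x\rangle$ decreases, at the iterates and between them, until the first detection. Properties of this kind support the use of residual-minimizing solvers in nonconvex optimization [1, 13].

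Each of these results concerns one particular way of weighting the eigencomponents of the residual. Individual components are not monotone: one can vanish at some iteration and return at the next. This raises the question that we answer here: *exactly which weightings does MINRES decrease?*

Two lines of work come close to it. Sign patterns in the Lanczos basis, which drive the proofs in [8], also give monotone convergence for Stieltjes functions of a matrix [4]. Such arguments rely on complete monotonicity and do not reach a sharp spectral cutoff. Cutoffs do appear in regularization theory, where Nemirovskii [10] and Hanke [5] split the spectrum at the smallest zero of the residual polynomial. Below that zero every component decreases, a fact used along the interpolated path by Hucker and Reiß [7]. We treat arbitrary cutoffs, below which the polynomial may oscillate many times. To our knowledge, neither the resulting band inequalities nor the classification has appeared before.

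The remainder of this section fixes notation and summarizes the results. Section 2 reviews MINRES in polynomial form. Section 3 contains the main theorems, Section 4 gives two exact examples, and Section 5 concludes. Two longer arguments are in Appendix A.

### Notation and definitions

We assume exact arithmetic and $x_0=0$, and we write $r_k=b-Ax_k$. Let $\Pi_k$ denote the real polynomials of degree at most $k$, with $\Pi_{-1}=\{0\}$. The Krylov subspaces are $\mathcal K_k=\{f(A)b:f\in\Pi_{k-1}\}$, and the grade $g$ is their largest dimension. For $k\le g$, the Lanczos matrix $T_k$ represents the compression of $A$ to $\mathcal K_k$.

The spectral decomposition is written as

$$A=\sum_{i=-m}^{n}\lambda_iP_i,\qquad \lambda_{-m}<\dots<\lambda_{-1}<\lambda_0=0<\lambda_1<\dots<\lambda_n. \tag{2}$$

Here $P_i$ is the orthogonal projector onto the eigenspace of $\lambda_i$, with $P_0=0$ if $A$ is nonsingular. We assume $n\ge1$ and allow $m=0$. For $S\subseteq\mathbb R$, put $E_S=\sum_{\lambda_i\in S}P_i$.

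**Definition 1 (NPC-free iteration).** NPC is *detected* at iteration $k$ if $\langle r_{k-1},Ar_{k-1}\rangle\le0$. An iteration $1\le k\le g$ is *NPC-free* if NPC is not detected at any of the iterations $1,\dots,k$.

This test is available at no extra cost within MINRES. Moreover, $k$ is NPC-free if and only if $T_k\succ0$; see [8, Theorem 1 and the discussion preceding it]. In particular, every iteration is NPC-free when $A\succ0$.

**Definition 2 (Spectral form).** For real weights $w=(w_{-m},\dots,w_n)$, let

$$Q_w(r)=\sum_{i=-m}^nw_i\|P_ir\|^2,\qquad \operatorname{Var}(w)=\sum_{i=1}^{n-1}|w_{i+1}-w_i|.$$

### Contributions

**Main Result (Informal).** Until NPC is detected, MINRES has the following properties.

**Property (I)** For every $t>0$, $\|E_{(0,t]}r_k\|$ is nonincreasing. The squared residual in any other positive band grows by at most once or twice the decrease of $\|r_k\|^2$, according to whether the band is unbounded or bounded (Theorem 1).

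**Property (II)** $Q_w(r_k)$ is nonincreasing for all $b$ and all locations of the eigenvalues exactly when $\operatorname{Var}(w)\le w_1$ and $w_{-j}\le w_i$ for all $i,j\ge1$ (Theorem 2).

**Property (III)** $Q_w$ is nonincreasing along the segments between the iterates, for all $b$, exactly when $w_1\ge\dots\ge w_n\ge\max\{0,w_{-1},\dots,w_{-m}\}$ (Theorem 3).

**Property (IV)** If $A\succ0$, each step is at least as good as a Richardson step with parameter $1/\|A\|$, simultaneously for all nonnegative nonincreasing weights (Theorem 4).

One further property holds regardless of detection.

**Property (V)** Over any number of iterations, $\|E_{(0,t]}r_k\|$ grows by at most one factor $1+t/|\lambda_{-i}|$ for each negative eigenvalue of $T_k$ (Theorem 5).

**Remark 1.** For nonsingular $A$, the weights $w_i=1/\lambda_i$ in Property (III) recover the monotonicity of the quadratic model in [8]. For $A\succ0$, the weights $w_i=1/\lambda_i^2$ recover that of the Euclidean error in [3]. Using the latter weights on the positive spectrum, and zero elsewhere, extends this to indefinite problems: $\|E_{(0,\infty)}(A^\dagger b-x_k)\|$ is nonincreasing until NPC is detected.

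## 2 MINRES: Review

### Residual polynomials

Let $\mu$ be the measure with mass $\|P_ib\|^2$ at $\lambda_i$. Then $r_j=p_j(A)b$, where $p_j$ minimizes $\int p^2\,d\mu$ over $p\in\Pi_j$ with $p(0)=1$. The optimality conditions are

$$\int\lambda\,p_jf\,d\mu=0,\qquad f\in\Pi_{j-1}. \tag{3}$$

By the criterion $T_k\succ0$, iteration $k$ is NPC-free exactly when

$$\int\lambda f^2\,d\mu>0\qquad\text{for all }0\ne f\in\Pi_{k-1}. \tag{4}$$

In that case $p_0,\dots,p_k$ are unique. Fix such a $k$ and define the update polynomial

$$q=\frac{p_{k-1}-p_k}{\lambda},$$

so that $x_k-x_{k-1}=q(A)b$. By (3),

$$\int\lambda^2qf\,d\mu=0,\qquad f\in\Pi_{k-2}. \tag{5}$$

The zeros of $p_k$ are the harmonic Ritz values [11]. We use their interlacing in the following form.

**Lemma 1.** *Let $k$ be NPC-free. The zeros $\theta_i$ of $p_k$ and $\zeta_i$ of $q$ satisfy*

$$\zeta_0:=0<\theta_1<\zeta_1<\dots<\zeta_{k-1}<\theta_k.$$

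*There are positive numbers $a_i$ and $a_i'$, with $\sum_ia_i=1$, such that*

$$\frac{p_{k-1}}{p_k}=\sum_{i=1}^k\frac{a_i\theta_i}{\theta_i-\lambda},\qquad 
\varphi:=\frac q{p_k}=\sum_{i=1}^k\frac{a_i}{\theta_i-\lambda},\qquad 
\frac{p_{k-1}}{\lambda q}=\sum_{i=0}^{k-1}\frac{a_i'}{\lambda-\zeta_i}. \tag{6}$$

*If $A\succeq0$, then $\theta_k\le\lambda_n$.*

*Proof.* By (4), the functional $f\mapsto\int\lambda f\,d\mu$ has monic orthogonal polynomials of degrees $0,\dots,k$. They obey a three-term recurrence of Jacobi type, so their zeros are real and simple, and those of consecutive degrees strictly interlace. If one of these polynomials is $(\lambda-\theta)f$, orthogonality to $f$ gives

$$\theta\int\lambda f^2\,d\mu=\int\lambda^2f^2\,d\mu .$$

Thus $\theta>0$, and $\theta\le\lambda_n$ when $A\succeq0$. After normalization at zero, these polynomials are $p_0,\dots,p_k$.

By interlacing, $p_{k-1}(\theta_i)$ and $p_k'(\theta_i)$ have opposite signs. This gives the first expansion in (6) with $a_i>0$. Setting $\lambda=0$ gives $\sum_i a_i=1$. Subtracting one and dividing by $\lambda$ gives the second expansion.

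The function $\lambda\varphi=p_{k-1}/p_k-1$ has positive derivative away from its poles and tends to $-1$ at infinity. Its zeros are $0$ and one point $\zeta_i$ in each interval $(\theta_i,\theta_{i+1})$. Hence $1+1/(\lambda\varphi)$ vanishes at infinity and has positive residues, which is the third expansion. ∎

### Decrease in one step

For the same $k$, define a signed measure $\sigma$, a positive measure $\rho$, and a number $\Delta$ by

$$d\sigma=\lambda p_kq\,d\mu,\qquad d\rho=\lambda^2q^2\,d\mu,\qquad \Delta=\|r_{k-1}\|^2-\|r_k\|^2 .$$

Note that $d(\sigma+\rho)=\lambda p_{k-1}q\,d\mu$. Expanding $p_{k-1}^2=(p_k+\lambda q)^2$ gives

$$\|E_Sr_{k-1}\|^2-\|E_Sr_k\|^2=2\sigma(S)+\rho(S). \tag{7}$$

By (3) and (4), $\sigma(\mathbb R)=0$ and $\rho(\mathbb R)=\Delta>0$. Along the segment $r(\omega)=(1-\omega)r_{k-1}+\omega r_k$ we have

$$-\frac12\frac{d}{d\omega}\|E_Sr(\omega)\|^2=\sigma(S)+(1-\omega)\rho(S). \tag{8}$$

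## 3 MINRES: Spectral monotonicity

We first bound the change of the residual in a single band (Section 3.1). We then show that these bounds account for all monotone spectral forms (Section 3.2). Sections 3.3 and 3.4 treat contraction rates and the iterations after detection.

### 3.1 Band inequalities

The density of $\sigma$ with respect to $\mu$ changes sign $2k-1$ times on the positive axis. Nevertheless, its integrals over intervals obey bounds that do not depend on $k$.

**Lemma 2.** *Let $k$ be NPC-free and $t>0$. Then:*

**(a)** $\sigma((0,t])\ge0$;

**(b)** $(\sigma+\rho)((t,\infty))\ge0$;

**(c)** $\sigma(J)\ge-\Delta$ *for every interval $J\subseteq(0,\infty)$;*

**(d)** $\sigma(S)\le(\sigma+\rho)(S)\le0$ *for every $S\subseteq(-\infty,0]$.*

*Proof.* **(a)** By (6), $d\sigma=\sum_ia_i\chi_i\,d\mu$, where $\chi_i=\lambda p_k^2/(\theta_i-\lambda)$. The polynomial $\chi_i$ has integral zero by (3). It is nonnegative on $[0,\theta_i]$ and nonpositive elsewhere. Therefore

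$$\int_{(0,t]}\chi_i\,d\mu\ge0 . \tag{9}$$

Indeed, for $t\le\theta_i$ the integrand is nonnegative, and for $t>\theta_i$ it is nonpositive on the complement of $(0,t]$. Summing over $i$ proves (a).

**(b)** By (6), $d(\sigma+\rho)=\sum_ia_i'\psi_i\,d\mu$, where $\psi_i=\lambda^2q^2/(\lambda-\zeta_i)$. The polynomial $\psi_0$ is nonnegative on $(0,\infty)$. For $i\ge1$, $\psi_i$ has integral zero by (5), is nonpositive to the left of $\zeta_i$, and is nonnegative to the right. Its integral over $(t,\infty)$ is therefore nonnegative.

**(c)** The proof is in Appendix A. It expresses $\sigma(J)$ as the increment of a harmonic function on the upper half-plane, and bounds this increment along two trajectories that must cross.

**(d)** Both $p_{k-1}$ and $q$ are positive on $(-\infty,0]$ by Lemma 1, and $\rho\ge0$. ∎

Testing orthogonality against $p_k/(\theta_1-\lambda)$ is the device of [10, 5]. Part (a) applies it at every zero and recombines the results through (6). For $A\succ0$, parts (a) and (b) are also related to the sign of the first off-diagonal of a monotone function of a Jacobi matrix, which is familiar from Toda-type flows [2].

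**Theorem 1 (Band inequalities).** *Let $A$ be symmetric, let $k$ be NPC-free, and let $0\le j<k$. For every $t>0$ and every interval $J\subseteq(0,\infty)$,*

$$\|E_{(0,t]}r_k\|^2-\|E_{(0,t]}r_j\|^2\le0, \tag{10a}$$

$$\|E_{(t,\infty)}r_k\|^2-\|E_{(t,\infty)}r_j\|^2\le\|r_j\|^2-\|r_k\|^2, \tag{10b}$$

$$\|E_Jr_k\|^2-\|E_Jr_j\|^2\le2\left(\|r_j\|^2-\|r_k\|^2\right). \tag{10c}$$

*Moreover, $\|P_ir_k\|\ge\|P_ir_j\|$ for $i<0$. The constants $1$ in (10b) and $2$ in (10c) cannot be lowered, even for $A\succ0$.*

*Proof.* The inequalities add over consecutive steps, so we may take $j=k-1$. By (7), the growth on a set $S$ is

$$-2\sigma(S)-\rho(S)=\rho(S)-2(\sigma+\rho)(S).$$

Since $0\le\rho(S)\le\Delta$, the four inequalities follow from the four parts of Lemma 2. Sharpness follows from Lemma 5 in Appendix A, using the top eigenvalue for $N=2$ and the middle eigenvalue for $N=3$. ∎

Thus, until NPC is detected, MINRES never makes a net transfer of squared residual into a band $(0,t]$. At most half of what it removes from that band can reappear above $t$, whatever the condition number.

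**Remark 2.** The NPC hypothesis is needed. Let $A=\operatorname{diag}(1,-1)$, and let the squared entries of $b$ be $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$. Then

$$\langle b,Ab\rangle=\varepsilon,\qquad x_1=\varepsilon b,\qquad \|r_0\|^2-\|r_1\|^2=\varepsilon^2 .$$

The squared entries of the residual decrease by $\varepsilon+O(\varepsilon^2)$ and $-\varepsilon+O(\varepsilon^2)$, respectively. Letting $\varepsilon\uparrow0$ shows that, at a detection, none of (10a)–(10c) holds with any finite constant.

### 3.2 Classification of monotone forms

Fix the projectors in (2). Let $\mathcal A$ be the family of matrices obtained by varying the eigenvalues, subject to the ordering in (2).

**Theorem 2 (Monotonicity at the iterates).** *The following are equivalent.*

**(i)** *$Q_w(r_k)\le Q_w(r_{k-1})$ for every $A\in\mathcal A$, every $b$, and every NPC-free $k$.*

**(ii)** *$\operatorname{Var}(w)\le w_1$, and $w_{-j}\le w_i$ for all $1\le i\le n$ and $1\le j\le m$.*

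*More precisely, whenever the second condition in (ii) holds,*

$$\inf\frac{Q_w(r_{k-1})-Q_w(r_k)}{\|r_{k-1}\|^2-\|r_k\|^2}=w_1-\operatorname{Var}(w), \tag{11}$$

*where the infimum is over $A\in\mathcal A$, $b$, and NPC-free $k$.*

*Proof.* The second condition in (ii) is necessary for (i). To see this, place $\lambda_i$ at $1$ and $\lambda_{-j}$ at $-1$, and use the vector of Remark 2 with $\varepsilon\downarrow0$. The first iteration is NPC-free, and $Q_w$ decreases by $(w_i-w_{-j})\varepsilon+O(\varepsilon^2)$. It remains to prove (11) under this condition.

*Lower bound.* Put

$$\delta_i=\|P_ir_{k-1}\|^2-\|P_ir_k\|^2,\qquad w_*=\min_{i\ge1}w_i,\qquad S_y=\{i\ge1:w_i>y\}.$$

We have $\sum_i\delta_i=\Delta$ and $\delta_0=0$. For $i<0$, both $w_i-w_*$ and $\delta_i$ are nonpositive. Hence

$$\sum_iw_i\delta_i\ \ge\ w_*\Delta+\sum_{i\ge1}(w_i-w_*)\delta_i\ =\ w_*\Delta+\int_{w_*}^\infty\sum_{i\in S_y}\delta_i\,dy. \tag{12}$$

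Let $c(y)$ count the indices $1\le i<n$ for which exactly one of $i$ and $i+1$ lies in $S_y$. Then $\int_{w_*}^\infty c(y)\,dy=\operatorname{Var}(w)$.

For $y\ge w_*$, the set $S_y$ is a proper subset of $\{1,\dots,n\}$. Split it into maximal blocks of consecutive indices and apply Theorem 1 to each block.

- A block containing $1$ contributes one to $c(y)$, and its $\delta_i$ sum to at least $0$.
- A block containing $n$ contributes one, and its $\delta_i$ sum to at least $-\Delta$.
- Any other block contributes two, and its $\delta_i$ sum to at least $-2\Delta$.

Therefore $\sum_{i\in S_y}\delta_i\ge(\mathbf 1_{\{w_1>y\}}-c(y))\Delta$. Substitution in (12) gives

$$\sum_iw_i\delta_i\ge\bigl(w_1-\operatorname{Var}(w)\bigr)\Delta .$$

*Upper bound.* Consider the maximal strictly increasing runs of length at least two in $w_1,\dots,w_n$. List the first and last index of each run, and append $n$ if it is not already listed. Call the resulting indices $i_1<\dots<i_N=n$.

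Choose $A\in\mathcal A$ with $\lambda_{i_j}=R^{2j}$, where $R>1$. Choose $b$ with $\|P_{i_j}b\|^2=R^{-j^2}$ and no other components. The measure $\mu$ has $N$ atoms, all on the positive axis, so $k=\lceil N/2\rceil$ is NPC-free. By Lemma 5, as $R\to\infty$ the quotient in (11) tends to

$$2\sum_{j<N}(-1)^{j-1}w_{i_j}+(-1)^{N-1}w_n
=w_n-2\sum_{i=1}^{n-1}\max\{w_{i+1}-w_i,0\}
=w_1-\operatorname{Var}(w).\qquad∎$$

**Remark 3.** Suppose $A\succ0$. Every nonnegative nonincreasing weight satisfies (ii). A nondecreasing weight satisfies it exactly when $w_n\le2w_1$. Oscillating weights such as $(3,2,3,2)$ qualify as well. The necessity in Theorem 2 uses the freedom to move the eigenvalues, and a single fixed matrix may admit further weights.

Trust-region methods stop between iterates, so they need monotonicity along whole segments, as in [8, Theorem 5]. For this stronger requirement the classification holds matrix by matrix.

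**Theorem 3 (Monotonicity along the segments).** *Fix a symmetric $A$. The function $\omega\mapsto Q_w(r(\omega))$ is nonincreasing on $[0,1]$ for every $b$ and every NPC-free $k$ if and only if*

$$w_1\ge w_2\ge\dots\ge w_n\ge\max\{0,w_{-1},\dots,w_{-m}\}. \tag{13}$$

*Proof.* Up to a multiple of $\|P_0r\|^2$, which is constant along the segment,

$$Q_w(r)=w_n\|r\|^2+\sum_{i=1}^{n-1}(w_i-w_{i+1})\|E_{(0,\lambda_i]}r\|^2-\sum_{j=1}^m(w_n-w_{-j})\|P_{-j}r\|^2 .$$

Under (13), each term is nonincreasing by (8), the identity $\sigma(\mathbb R)=0$, and Lemma 2(a),(d).

For necessity, take $k=1$. An eigenvector $b$ for $\lambda_n$ shows that $w_n\ge0$. Next let $i\ge1$, and let $l>i$ or $l<0$. Choose $b$ with nonzero components at $\lambda_i$ and $\lambda_l$ only, and with $\langle b,Ab\rangle>0$. Here

$$d\sigma=\frac{\lambda}{\theta_1}\Bigl(1-\frac{\lambda}{\theta_1}\Bigr)d\mu,$$

and $\lambda_i<\theta_1<\lambda_l$ if $l>i$. In both cases $\sigma(\{\lambda_i\})=-\sigma(\{\lambda_l\})>0$. By (8), the derivative of $Q_w(r(\omega))$ at $\omega=1$ is $-2(w_i-w_l)\sigma(\{\lambda_i\})$. Hence $w_i\ge w_l$. ∎

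### 3.3 Contraction in all weaker norms

For positive definite matrices, the decrease in (10a) comes with a rate.

**Theorem 4.** *Let $A\succ0$ and $\kappa=\lambda_n/\lambda_1$. For every nonincreasing $f:(0,\infty)\to[0,\infty)$ and every $1\le k\le g$,*

$$\|f(A)r_k\|\le\|f(A)(I-A/\lambda_n)r_{k-1}\|\le(1-1/\kappa)\,\|f(A)r_{k-1}\|.$$

*For each $A$, the factor $1-1/\kappa$ is the smallest one valid for all such $f$ and all $b$.*

*Proof.* The first expansion in (6) gives

$$p_k\bigl[(1-\lambda/\lambda_n)p_{k-1}-p_k\bigr]=\sum_{i=1}^ka_i(1-\theta_i/\lambda_n)\chi_i .$$

The coefficients are nonnegative because $\theta_k\le\lambda_n$. Put $y=(I-A/\lambda_n)r_{k-1}$. By (9), $\langle r_k,E_{(0,t]}(y-r_k)\rangle\ge0$. The Cauchy–Schwarz inequality then gives $\|E_{(0,t]}r_k\|\le\|E_{(0,t]}y\|$ for every $t$. Since $f(A)^2$ is a nonnegative combination of the projectors $E_{(0,\lambda_i]}$, the first inequality follows. The second holds because $\|I-A/\lambda_n\|=1-1/\kappa$.

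For sharpness, assume $n\ge2$ and let $f$ be the indicator of $(0,\lambda_1]$. Take $b=\varepsilon u_1+u_n$, where $u_i$ is an eigenvector for $\lambda_i$. As $\varepsilon\to0$, we have $p_1(\lambda_1)\to1-1/\kappa$. ∎

The result transfers to other methods by a change of right-hand side.

**Corollary 1.** *Let $A\succ0$, $x^\star=A^{-1}b$ and $\alpha\in\mathbb R$. Let $e_k$ be the error $x^\star-x$ of the vector $x\in\mathcal K_k$ that minimizes $\|A^\alpha(x^\star-x)\|$. Then*

$$\|A^\beta e_k\|\le(1-1/\kappa)\,\|A^\beta e_{k-1}\|\qquad\text{for every real }\beta\le\alpha .$$

*For every $\beta>\alpha$, there is a problem with $\|A^\beta e_1\|>\|A^\beta e_0\|$.*

*Proof.* The errors of the vectors in $\mathcal K_k$ are the vectors $p(A)x^\star$ with $p\in\Pi_k$ and $p(0)=1$. Thus $A^\alpha e_k$ is the MINRES residual for the right-hand side $A^\alpha x^\star$. Apply Theorem 4 with $f(\lambda)=\lambda^{\beta-\alpha}$. For $\beta>\alpha$, use Lemma 5 with $N=2$, noting that the weights $w_i=\lambda_i^{2(\beta-\alpha)}$ satisfy $w_2/w_1\to\infty$. ∎

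**Remark 4.** The values $\alpha=\tfrac12,1,2$ give CG, MINRES and MinAres. The error and residual monotonicity theorems of [6], [3] and [9] correspond, without the contraction factor, to $\beta=0$, $\beta\in\{0,\tfrac12\}$ and $\beta\in\{0,\tfrac12,1\}$, respectively. The same substitution carries Theorems 1–3 over to all of these methods.

### 3.4 After negative curvature

By Remark 2, a band $(0,t]$ can grow once NPC is detected. Its total growth is still controlled by the inertia of $T_k$, however many iterations are taken.

**Theorem 5.** *Let $A$ be symmetric, let $0\le j<k\le g$, and let $\nu$ be the number of negative eigenvalues of $T_k$. For every $t>0$,*

$$\|E_{(0,t]}r_k\|\le C\,\|E_{(0,t]}r_j\|,\qquad C=\prod_{i=1}^{\nu}\Bigl(1+\frac t{|\lambda_{-i}|}\Bigr).$$

*If $t$ is an eigenvalue of $A$ and $1\le\nu\le m$, the constant $C$ cannot be lowered.*

*Proof.* If $\dim A\mathcal K_k<k$, then $k=g$ and $r_k=r_{k-1}$. Passing to $k-1$ does not increase $\nu$, and the case $j=k-1$ is then trivial. We may therefore assume $\dim A\mathcal K_k=k$.

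For $1\le l\le k$, let $B_l$ be the compression of $A^\dagger$ to $A\mathcal K_l$. Identify $f\in\Pi_{l-1}$ with $Af(A)b$. The inner product becomes $\int\lambda^2fh\,d\mu$, and the bilinear form of $B_l$ becomes $\int\lambda fh\,d\mu$. In particular, $B_l$ has the inertia of $T_l$. By (3), it acts as

$$f\mapsto\frac{f-f(0)p_l}{\lambda}.$$

In the monomial basis this is a companion matrix, and $p_l(\lambda)=\det(I-\lambda B_l)$.

Factor $p_l=p_l^+p_l^-$ according to the positive and negative eigenvalues of $B_l$, with $p_0^\pm=1$. The space $A\mathcal K_k$ lies in the span of the vectors $P_ib$, $i\ne0$, on which $A^\dagger$ has simple eigenvalues. By Cauchy interlacing, $\nu\le m$, and the $i$th smallest eigenvalue of $B_k$ is at least $1/\lambda_{-i}$ for $i\le\nu$. Consequently,

$$p_j^-\ge1\quad\text{and}\quad1\le p_k^-\le C\qquad\text{on }(0,t]. \tag{14}$$

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the positive eigenvalues of $B_k$. Let $\gamma_1'\ge\gamma_2'\ge\cdots$ be those of $B_j$, padded with zeros to the same length. Interlacing gives $\gamma_i'\le\gamma_i$. Let $\tilde\gamma_i$ be the point of $[\gamma_i',\gamma_i]$ nearest to $1/t$. Comparing distances to $1/\lambda$ shows that

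$$|1-\tilde\gamma_i\lambda|\le
\begin{cases}|1-\gamma_i'\lambda|,&\lambda\in(0,t],\\ |1-\gamma_i\lambda|,&\lambda\notin(0,t].\end{cases}$$

The polynomial $\tilde p=p_k^-\prod_i(1-\tilde\gamma_i\lambda)$ lies in $\Pi_k$ and has $\tilde p(0)=1$. Optimality of $p_k$ yields

$$\int p_k^2\,d\mu\le\int\tilde p^{\,2}\,d\mu\le\int_{(0,t]}(p_k^-p_j^+)^2\,d\mu+\int_{\mathbb R\setminus(0,t]}p_k^2\,d\mu .$$

Subtracting the last integral and using (14) proves the bound.

For sharpness, take $j=0$, $k=\nu$ and $b=u_{-1}+\dots+u_{-\nu}+\varepsilon u$, where $u_{-i}$ and $u$ are eigenvectors for $\lambda_{-i}$ and $t$. For small $\varepsilon$ we have $T_\nu\prec0$. As $\varepsilon\to0$, $p_\nu$ tends to $\prod_{i\le\nu}(1-\lambda/\lambda_{-i})$, whose value at $t$ is $C$. ∎

The case $\nu=0$ gives a second proof of (10a).

## 4 Numerical examples

All values in this section are exact. First let $A=\operatorname{diag}(1,2,6)$ and $b=(\sqrt{24},\sqrt3,1)$. Then $p_1=1-\lambda/2$ and $p_2=1-21\lambda/20+3\lambda^2/20$.

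| $k$ | Squared entries of $r_k$ | Their partial sums |
|---|---|---|
| 0 | $24,\ 3,\ 1$ | $24,\ 27,\ 28$ |
| 1 | $6,\ 0,\ 4$ | $6,\ 6,\ 10$ |
| 2 | $0.24,\ 0.75,\ 0.01$ | $0.24,\ 0.99,\ 1$ |

The third component grows at the first step. The second vanishes and then returns. Every partial sum decreases, as (10a) requires.

Next let $A=\operatorname{diag}(1,100)$ and $b=(\sqrt{1000},1)$. Here $p_1=1-\lambda/10$, and the squared entries of the residual change from $(1000,1)$ to $(810,81)$. The weight $(1,2)$ lies on the boundary of the condition in Theorem 2, and $Q_w$ falls from $1002$ to $972$. The weight $(1,3)$ violates the condition, and $Q_w$ rises from $1003$ to $1053$.

## 5 Conclusions

The known monotonicity theorems for the errors of CG, MINRES and MinAres all follow from one fact: until NPC is detected, the MINRES residual cannot grow in any band $(0,t]$. This fact, the two companion bounds of Theorem 1, the growth of the negative components and the decrease of $\|r_k\|$ together generate every spectral form that is monotone regardless of where the eigenvalues lie. The resulting criterion is a bound on the total variation of the weight. Along the segments between iterates, only nonincreasing weights on the positive spectrum survive. We have not determined the possibly larger cone of weights that are monotone at the iterates of one prescribed matrix.

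## A Technical lemmas

Lemmas 3 and 4 are used to prove Lemma 2(c). We write $\mathbb C_+$ for the open upper half-plane and keep the notation of Section 2. Since $z\varphi(z)=-1+\sum_ia_i\theta_i/(\theta_i-z)$, we have

$$\operatorname{Im}\bigl(z\varphi(z)\bigr)>0,\qquad z\in\mathbb C_+. \tag{15}$$

**Lemma 3.** *Let $k$ be NPC-free, and let $G(z)=\int(\lambda-z)^{-1}d\sigma(\lambda)$. For $z\in\mathbb C_+$,*

$$\operatorname{Im}\frac{zG(z)}{\varphi(z)}\ge0,\qquad \operatorname{Im}\bigl[\varphi(z)\bigl(zG(z)+\Delta\bigr)\bigr]\ge0 .$$

*Proof.* For fixed $z$, consider the polynomial

$$K(\lambda)=\frac{p_k(\lambda)\varphi(z)-q(\lambda)}{\lambda-z},$$

which has degree $k-1$ and complex coefficients. By (3), $\int\lambda p_kK\,d\mu=0$, so

$$\frac{zG(z)}{\varphi(z)}=\int\frac{z\lambda}{\lambda-z}\,p_k^2\,d\mu .$$

The first inequality follows, because $z\lambda/(\lambda-z)$ has imaginary part $\lambda^2\operatorname{Im}z/|\lambda-z|^2$.

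The leading coefficients of $p_k$ and $q$ are opposite, so $K+\varphi(z)q$ has degree at most $k-2$. By (5), $\int\lambda^2qK\,d\mu=-\varphi(z)\Delta$. Also, $\sigma(\mathbb R)=0$ gives $\int\lambda(\lambda-z)^{-1}d\sigma=zG(z)$. Together these give

$$\varphi(z)\bigl(zG(z)+\Delta\bigr)=\int\frac{d\rho(\lambda)}{\lambda-z}.$$

The second inequality follows from $\rho\ge0$. ∎

**Lemma 4.** *Let $v:\mathbb C_+\to\mathbb C_+$ be holomorphic. Every maximal forward solution of $\dot z=v(z)$ tends to $\infty$.*

*Proof.* The solution eventually stays outside each compact subset of $\mathbb C_+$. If its existence time is finite, this is the continuation theorem for ordinary differential equations. Otherwise it follows from $\Theta(z(\tau))=\Theta(z(0))+\tau$, where $\Theta$ is a primitive of $1/v$. Since $\operatorname{Im}z(\tau)$ is increasing, we must have $|z(\tau)|\to\infty$. ∎

**Proof of Lemma 2(c).** The measure $\mu$ has finitely many atoms. We may thus assume that $J=(s,t)$, where $0<s<t<\infty$ are not atoms. With arguments taken in $[0,\pi]$, set

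$$U(z)=-\int\arg(z-\lambda)\,d\sigma(\lambda).$$

On $\mathbb C_+$, $U$ is the imaginary part of a primitive of $G$. It extends continuously to $s$ and $t$, and

$$U(t)-U(s)=\pi\,\sigma(J). \tag{16}$$

Fix $\varepsilon>0$. We construct two paths.

*The first path* runs vertically from $s$ to $s+\mathrm i\varepsilon$ and then follows $\dot z=z\varphi(z)$. By (15) and Lemma 4, it tends to $\infty$. Along the trajectory, Lemma 3 gives

$$\frac d{d\tau}\bigl(U(z)+\Delta\arg z\bigr)=\operatorname{Im}\bigl[\varphi(z)(zG(z)+\Delta)\bigr]\ge0 .$$

Since $\arg z\in[0,\pi]$, we have $U\ge U(s)-\pi\Delta-o(1)$ on the entire path. Here $o(1)$ accounts for the vertical segment and tends to zero with $\varepsilon$.

*The second path* runs vertically from $t$ to $t+\mathrm i\varepsilon$ and then follows $\dot z=-z/\varphi(z)$. In the variable $y=-1/z\in\mathbb C_+$, this equation reads $\dot y=-1/(z\varphi(z))$. The right-hand side lies in $\mathbb C_+$ by (15). Lemma 4 gives $y\to\infty$, so the path tends to $0$. Along the trajectory, Lemma 3 gives

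$$\frac d{d\tau}U(z)=-\operatorname{Im}\frac{zG(z)}{\varphi(z)}\le0 .$$

Hence $U\le U(t)+o(1)$ on the entire path.

The closed upper half-plane together with $\infty$ is a closed disc. The first path joins $s$ to $\infty$, and the second joins $t$ to $0$. Because $0<s<t<\infty$, these two pairs of endpoints alternate on the boundary. The paths therefore meet. They meet in $\mathbb C_+$, since their four endpoints are distinct and all their other points are interior. At a common point,

$$U(s)-\pi\Delta-o(1)\le U(t)+o(1).$$

Letting $\varepsilon\to0$ and using (16) gives $\sigma(J)\ge-\Delta$. ∎

The last lemma supplies the extremal problems for Theorems 1 and 2. Its measure is a truncated discrete log-normal weight, of the type associated with the Stieltjes–Wigert polynomials.

**Lemma 5.** *Fix $N\ge1$ and $k=\lceil N/2\rceil$. Let $\mu$ have mass $R^{-j^2}$ at $R^{2j}$ for $j=1,\dots,N$. Let $\delta_j$ be the decrease, at iteration $k$, of the squared residual component at $R^{2j}$. As $R\to\infty$,*

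$$\frac{\delta_j}\Delta\to2(-1)^{j-1}\quad(j<N),\qquad\frac{\delta_N}\Delta\to(-1)^{N-1}.$$

*Proof.* We write $\sim$ when the ratio of the two sides tends to one. For $1\le l\le N$, the moments satisfy

$$M_l=\int\lambda^l\,d\mu=R^{l^2}\sum_{j=1}^NR^{-(j-l)^2}\sim R^{l^2}.$$

We first locate the zeros of $p_{k-1}$ and $q$; there are none if $k=1$. By (3) and (5), these are orthogonal polynomials of degree $k-1$ for $\lambda^c\,d\mu$, with $c=1$ and $c=2$ respectively. Their zeros are therefore the eigenvalues of the pencil $(H_{c+1},H_c)$, where

$$H_c=(M_{c+i+j})_{i,j=0}^{k-2}.$$

Only moments of order at most $2k-1\le N$ occur. For $c=1,2,3$,

$$\frac{M_{c+i+j}}{\sqrt{M_{c+2i}M_{c+2j}}}\sim R^{-(i-j)^2}.$$

So the quadratic form of $H_c$ equals $1+o(1)$ times that of its diagonal, uniformly over all vectors. By the Courant–Fischer theorem, the eigenvalues of the pencil are asymptotic to

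$$\frac{M_{c+2i+1}}{M_{c+2i}}\sim R^{2c+4i+1},\qquad i=0,\dots,k-2.$$

Thus $p_{k-1}q$ has zeros $\xi_l\sim R^{2l+1}$, $l=1,\dots,2k-2$, and those with even $l$ belong to $q$.

The factor $1-R^{2j}/\xi_l$ is asymptotic to $-R^{2j-2l-1}$ for $l<j$, and it tends to one for $l\ge j$. Recall that $q(0)>0$. Since $\sum_{l=1}^{j-1}(2j-2l-1)=(j-1)^2$, for $j\le2k-1$ we obtain

$$(\sigma+\rho)(\{R^{2j}\})=q(0)\,R^{2j-j^2}\prod_{l=1}^{2k-2}\Bigl(1-\frac{R^{2j}}{\xi_l}\Bigr)\sim(-1)^{j-1}q(0)R .$$

If $N=2k$, the mass at $j=N$ is only $O(q(0))$, because there is no factor with $l=2k-1$. Summing over $j$ gives $\Delta=(\sigma+\rho)(\mathbb R)\sim q(0)R$.

The sum of $2j-2l-1$ over even $l$ with $2\le l<j$ equals $(j-1)(j-2)/2$. Hence, for all $j\le N$,

$$\rho(\{R^{2j}\})\sim q(0)^2R^{4j-j^2+(j-1)(j-2)}=q(0)^2R^{j+2}.$$

The probability measure $\rho/\Delta$ therefore concentrates on the atom $j=N$. By (7),

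$$\delta_j=2(\sigma+\rho)(\{R^{2j}\})-\rho(\{R^{2j}\}),$$

and the stated limits follow. ∎
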